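\documentclass[preprint,amsmath,amssymb,aps,pre]{revtex4}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{A square-root limit on selection among assessment rules when public reputation is a weighted average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When private assessments are averaged into a public reputation, a person who judges by a deviant standard pays nothing for it. Mun, Le, and Baek found this neutrality in the continuous model of indirect reciprocity, and we ask how far it can be removed by letting the weights depend on the opinions. We consider $N$ individuals who share a behavioral rule, make independent assessment errors, and use smooth norms under which past reputation fades. For every process that reaches consensus in each round and gives a speaker the same weight on every subject, we prove that a mutant assessment rule takes over by imitation with probability at least $\exp[-O(\sqrt{N\ln N})]$. If the weights have relative entropy at most $H$ from uniform ones, the payoff barrier against fixation is $O(1+\sqrt{NH})$. We then construct a process that attains this limit. For L1, L3, and L4 of the leading eight near full cooperation, small errors of standard deviation $\sigma$, and a slightly harsher mutant, the best barrier as $NH\to\infty$ is $\pi b\sigma\sqrt{NH/2}$, where $b$ is the benefit of cooperation, up to a relative correction that vanishes with the sizes of error and mutation. In this setting, asymptotically uniform weights suffice to end neutral invasion, but no weights make fixation exponentially unlikely in $N$.
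\end{abstract}
\maketitle

\section{Introduction}

In everyday speech, an opinion is said to ``carry weight'' when others rely on it in forming their own. The weight is seldom fixed, because how closely we listen depends on who is speaking and on what is being said. A reputation built in this way is an average of private assessments, but it may be a highly nonlinear function of them.

Agreement about reputation is known to support indirect reciprocity~\cite{ohtsuki2004,kawakatsu2024,murase2024}. It also raises a difficulty: If everyone acts on the public view, there is no obvious reward for assessing correctly. Selection among assessment rules has thus been studied through competition between groups that keep separate views~\cite{pacheco2006,kessinger2023}, and an additional institution has been proposed against those who avoid the cost of assessment~\cite{sasaki2016}. Mun, Le, and Baek~\cite{mun2024} exhibited the difficulty within the continuous model of indirect reciprocity~\cite{lee2021,lee2022}. In their first-order calculation, a mutant with a slightly harsher assessment rule loses payoff when opinions stay private, but a rare mutant becomes neutral when opinions are averaged uniformly. They closed by suggesting weights that depend on the opinions themselves.

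In this work, we find how much selection such weights can restore. We take mutants that differ only in assessment, smooth norms under which past reputation fades, and independent errors. We let the weight of a speaker be arbitrary, except that it is the same for every person spoken about. Our first result is that, under consensus, the payoff barrier against fixation is at most of order $\sqrt{N\ln N}$ in a population of size $N$, whereas a constant payoff loss would give order $N$. Our second result is an explicit process that attains the bound against close, harsher mutants near full cooperation when errors are small. It also attains the leading constant, up to a correction that vanishes with error and mutation. The process punishes a deviant judge by listening more to those who happen to underrate that judge, so the selection is drawn from assessment error.

Related limits are known in economics. Few members of a large population can strongly influence a collective outcome~\cite{alnajjar2000}, and cooperation in repeated games with many players is restricted by the information per capita in the monitoring signal~\cite{sugaya2026}. Those studies limit what can be learned about each player. Our bound holds even if the mutants are known, because it limits what can be done to them. The idea of rewarding raters according to their ratings is familiar from peer prediction~\cite{miller2005}, which uses payments that are unavailable here. Mathematically, we build on the inequality of Russo and Zou for selection bias~\cite{russo2020} and on the layer-by-layer estimation of Gaussian widths used in learning theory~\cite{bartlett2002,maurer2016}.

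Section~\ref{sec:model} defines the weighting processes, the normative dynamics, and the barrier. Section~\ref{sec:result} derives the bound, constructs the optimal weights, and examines two variations of the model. We interpret the findings in Sec.~\ref{sec:discuss}.

\section{Model}
\label{sec:model}

\subsection{Reputation formation}

Let $m_{ki}^t\in[0,1]$ be individual $k$'s opinion about $i$ at the start of round $t$. All the opinions have one common value at $t=0$. In each round, the individuals play the donation game and form bare assessments $a_{ki}^t$, which are then aggregated as
\begin{equation}
m_{ij}^{t+1}=\sum_k w_{ik}^t a_{kj}^t,\qquad w_{ik}^t\ge0,\qquad \sum_k w_{ik}^t=1.
\label{eq:gossip}
\end{equation}
As in Ref.~\cite{mun2024}, the weight $w_{ik}^t$ has no index $j$. Apart from this, it may be any measurable function of the present and past assessments, of who uses which norm, and of extra random numbers. We call such a choice a \emph{weighting process}. Repeated averaging within a round is included, because products of stochastic matrices, and their limits, are stochastic.

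We define the reputation of $j$ as $m_j^t\equiv N^{-1}\sum_i m_{ij}^t$ and the influence of $k$ as $w_k^t\equiv N^{-1}\sum_i w_{ik}^t$, so that $m_j^{t+1}=\sum_k w_k^t a_{kj}^t$. A process is characterized by two numbers $H\in[0,\ln N]$ and $\rho\ge 0$ such that
\begin{equation}
K(w^t)\equiv\sum_k w_k^t\ln(Nw_k^t)\le H,\qquad \left|m_{ij}^t-m_j^t\right|\le\rho
\end{equation}
at all times. Consensus means $\rho=0$. The relative entropy $K$ measures how unequal the influence is, and $Ne^{-K}$ is the effective number of judges. The bi-stochastic matrices of Ref.~\cite{mun2024} have $K=0$, and a single observer who informs everyone~\cite{ohtsuki2004} has $K=\ln N$. The latter is the maximum, so $H=\ln N$ imposes no restriction.

\subsection{Normative dynamics}

The population has $n$ mutants (type $0$) and $N-n$ residents (type $1$), where $1\le n\le N-1$. They share a behavioral rule $\beta(x,y)$ and have assessment rules $\alpha_0(x,y,z)$ and $\alpha_1(x,y,z)$, respectively. These functions take values in $[0,1]$ and are twice continuously differentiable. Writing $\tau(k)$ for the type of $k$, we add error to the update rule of Refs.~\cite{lee2021,mun2024}:
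\begin{equation}
a_{ki}^t=\frac{1-\zeta}{N-1}\sum_{j\ne i}\alpha_{\tau(k)}\left[m_{ki}^t,\beta(m_{ii}^t,m_{ij}^t),m_{kj}^t\right]+\zeta U_{ki}^t .
\label{eq:update}
\end{equation}
Here, $0\le\zeta<1$, and the $U_{ki}^t$ are independent copies of a random variable $U\in[0,1]$ with variance $v>0$. The centered error $\xi_{ki}^t\equiv\zeta(U_{ki}^t-\E U)$ has standard deviation $\sigma\equiv\zeta\sqrt v$, and we write $\xi_k^t\equiv(\xi_{k1}^t,\ldots,\xi_{kN}^t)$. The observation probability $q$ in the update rule of Ref.~\cite{mun2024} can be included by replacing $\alpha$ with $(1-q)x+q\alpha$.

Under consensus, a donor with reputation $x$ who meets a recipient with reputation $z$ is assessed as
\begin{equation}
f_\tau(x,z)\equiv\alpha_\tau[x,\beta(x,z),z].
\end{equation}
We call a closed interval $I\subseteq[0,1]$ \emph{trapping} if it contains the initial opinion as well as $(1-\zeta)f_\tau(x,z)+\zeta y$ for all $x,z\in I$, $y\in[0,1]$, and $\tau=0,1$. When $\rho=0$, the opinions never leave such an interval. The whole unit interval is trapping, and we always take $I=[0,1]$ when $\rho>0$. The length of $I$ is denoted by $\ell$.

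We say that past reputation \emph{fades} if there is a number $\lambda<1$ such that
\begin{equation}
(1-\zeta)\left|\partial_x f_\tau(x,z)\right|\le\lambda\qquad\text{for } x,z\in I \text{ and } \tau=0,1.
\label{eq:fade}
\end{equation}
This is a nonlinear form of the condition $A_x+A_yB_x<1$ in Ref.~\cite{mun2024}, where $A_x$, $A_y$ and $B_x$, $B_y$ are the partial derivatives of $\alpha_1$ at $(1,1,1)$ and of $\beta$ at $(1,1)$, respectively. Every norm in Table~\ref{tab:f} has $|\partial_xf|\le1$, so it satisfies Eq.~\eqref{eq:fade} on $[0,1]$ whenever $\zeta>0$.

\begin{table}
\caption{The function $f$ for the continuous leading eight of Ref.~\cite{mun2024}. We omit L2, for which $|\partial_x f|$ can exceed $1$.}
\label{tab:f}
\centering
\begin{tabular}{c|c}\hline
Norm & $f(x,z)$\\\hline\hline
L1 & $1-x(1-z)[1-x(1-z)]$\\
L3 (Simple Standing) & $1-z(1-z)$\\
L4 & $1-z(1-z)(2-x)$\\
L5 & $1-z(1-z)(1+x)$\\
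L6 & $1-2z(1-z)$\\
L7 & $x(1-z)+z^2$\\
L8 & $x(1-z)^2+z^2$\\\hline
\end{tabular}
\end{table}

\subsection{Fixation of a mutant}

With benefit $b$ and cost $c$, where $b>c>0$, individual $i$'s payoff per interaction is
\begin{equation}
P_i^t=\frac{1}{2(N-1)}\sum_{j\ne i}\left[b\beta(m_{jj}^t,m_{ji}^t)-c\beta(m_{ii}^t,m_{ij}^t)\right].
\label{eq:payoff}
\end{equation}
For $y\in\mathbb{R}^N$, let $D(y)$ be the mean of $y_i$ over the mutants minus its mean over the residents. The coefficient vector of this linear form has length
\begin{equation}
\gamma_n\equiv\sqrt{\frac{N}{n(N-n)}}.
\end{equation}
With $r\equiv\min(n,N-n)$, we have $r^{-1/2}\le\gamma_n\le(2/r)^{1/2}$ and $\gamma_n\ge2/\sqrt N$. The function $[x(1-x)]^{-1/2}$ is convex and has integral $\pi$ over $(0,1)$, which gives
\begin{equation}
\sum_{n=1}^{N-1}\gamma_n\le\pi\sqrt N,\qquad \lim_{N\to\infty}\frac{1}{\sqrt N}\sum_{n=1}^{N-1}\gamma_n=\pi .
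\label{eq:sum}
\end{equation}

The payoff gap $\Delta_n$ is the long-time average of $\E D(P^t)$. If this average does not converge, any of its limit points may be used. On a slower time scale, an individual adopts a random other individual's rule with probability $1/(1+e^{-\omega\Delta})$, where $\Delta$ is the other's payoff advantage and $\omega>0$ is the intensity of selection. A single mutant then takes over with probability~\cite{traulsen2006}
\begin{equation}
\phi=\left[\sum_{n=0}^{N-1}\exp\left(-\omega\sum_{l=1}^n\Delta_l\right)\right]^{-1}.
\end{equation}
The largest term defines the \emph{barrier} $\B$, which determines $\phi$ up to a factor of $N$:
\begin{equation}
\B\equiv\max_{0\le n\le N-1}\left(-\sum_{l=1}^n\Delta_l\right),\qquad \frac{e^{-\omega\B}}{N}\le\phi\le e^{-\omega\B}.
\label{eq:barrier}
\end{equation}
Likewise, $\B'\equiv\max_{0\le n\le N-1}\sum_{l=n+1}^{N-1}\Delta_l$ is the barrier against type $1$ in a population of type $0$. The two maxima are attained at the same $n$, so
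\begin{equation}
\B+\B'\le\sum_{n=1}^{N-1}|\Delta_n|.
\label{eq:two}
\end{equation}

\section{Results}
\label{sec:result}

\subsection{Limit on selection}

\subsubsection{Uniform weights}

Suppose first that $w_{ik}^t=1/N$. The law of the reputations then depends on the types only through $n/N$, and it is invariant under permutations of the individuals. The same holds for the payoffs, because $\beta$ is shared. Hence $\Delta_n=0$ and $\phi=1/N$. The neutrality found in Ref.~\cite{mun2024} is thus exact for any $\alpha_0$ and any $n$.

To break this symmetry, the weights have to be correlated with the errors. Their power to do so is limited by the Gibbs variational inequality,
\begin{equation}
\sum_k w_kY_k\le\frac1s\left[K(w)+\ln\left(\frac1N\sum_ke^{sY_k}\right)\right]\qquad(s>0),
\label{eq:gibbs}
\end{equation}
in which equality holds for $w_k\propto e^{sY_k}$. Suppose that the $Y_k$ are random, not necessarily independent, with $\E e^{sY_k}\le e^{s^2\nu^2/2}$ for all $s>0$. Taking expectations, using Jensen's inequality, and optimizing $s$, we obtain
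\begin{equation}
\E\max_{K(w)\le H}\sum_kw_kY_k\le\nu\sqrt{2H}.
\label{eq:RZ}
\end{equation}
This is a form of the Russo-Zou inequality~\cite{russo2020}.

\subsubsection{Arbitrary weights}

Equation~\eqref{eq:RZ} controls a linear function of the errors in a single round. However, payoffs are nonlinear in reputation, and a process may plan over many rounds. For a twice continuously differentiable function $g(x,z)$ on $I^2$, let
\begin{equation}
\|g\|\equiv\max|\partial_xg|+\ell\max|\partial_x^2g|+\ell\max|\partial_x\partial_zg|,
\end{equation}
and let $g(m^t,z)$ be the vector with components $g(m_i^t,z)$. Assuming Eq.~\eqref{eq:fade}, we will show for every $t$ that
\begin{equation}
\E\max_{z\in I}\left|D\left(g(m^t,z)\right)\right|\le C\|g\|\epsilon_n,\qquad
\epsilon_n\equiv\zeta\left(\sqrt H+\frac1{\sqrt N}\right)\gamma_n+\rho+\frac1N .
\label{eq:key}
\end{equation}
In this subsection, $C$ denotes constants that depend only on $\lambda$, $b$, $c$, and bounds on the first and second derivatives of the rules. The idea is to consider all the states that any process could reach with the given errors. This set does not depend on who the mutants are, and it is too small to single them out.

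We begin with the dynamics of one reputation. Let $p_t$ be the total influence of the mutants. Equations~\eqref{eq:gossip} and \eqref{eq:update} give
\begin{subequations}
\label{eq:single}
\begin{align}
m_i^{t+1}&=h_t(m_i^t)+\sum_kw_k^t\xi_{ki}^t+e_i^t,\\
h_t(x)&\equiv\zeta\E U+\frac{1-\zeta}{N}\sum_j\left[p_tf_0(x,m_j^t)+(1-p_t)f_1(x,m_j^t)\right].
\end{align}
\end{subequations}
The remainder satisfies $|e_i^t|\le\epsilon_0\equiv C(\rho+1/N)$. It comes from replacing opinions by reputations and from including the term $j=i$. Since $h_t$ maps $I$ into itself, the sequence $x^{t+1}=h_t(x^t)$ started at the initial opinion stays in $I$. We study the deviations $d_i^t\equiv m_i^t-x^t$.

For $x,z\in I$ and $d\in\mathbb R$, define
\begin{equation}
g[d;x,z]\equiv\int_0^d(\partial_xg)\left(\Pi(x+y),z\right)dy,
\end{equation}
where $\Pi$ gives the nearest point of $I$. This equals $g(x+d,z)-g(x,z)$ when $x+d\in I$. Let $\mu\in[0,1]^3$, and let $\mu_1$ and $\mu_2$ parametrize $x\in I$ and $z\in I$ affinely. We need two families of functions of $d$:
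\begin{subequations}
\begin{align}
\psi_\mu(d)&\equiv(1-\zeta)\left\{\mu_3f_0[d;x,z]+(1-\mu_3)f_1[d;x,z]\right\},\\
\chi_\mu(d)&\equiv(2\mu_3-1)\,g[d;x,z].
\end{align}
\end{subequations}
Both vanish at $d=0$. The first satisfies
\begin{equation}
|\psi_\mu(d)-\psi_{\mu'}(d')|\le L|d-d'|+L'|d|\,|\mu-\mu'|
\label{eq:family}
\end{equation}
with $(L,L')=(\lambda,C)$, and the second satisfies the same inequality with $(L,L')=(\|g\|,2\|g\|)$. They act on vectors componentwise.

Define compact sets in $\mathbb R^N$ by $R_0=\{0\}$ and
\begin{equation}
R_{t+1}=\operatorname{conv}\{\psi_\mu(d):d\in R_t,\ \mu\in[0,1]^3\}
+\Big\{\sum_kw_k\xi_k^t:K(w)\le H\Big\}+[-\epsilon_0,\epsilon_0]^N,
\label{eq:reach}
\end{equation}
where $\operatorname{conv}$ is the convex hull and the sums are Minkowski sums. The vector with components $h_t(m_i^t)-h_t(x^t)$ is an average of $N$ vectors $\psi_\mu(d^t)$, one for each $j$. Thus, $d^t\in R_t$ by induction, whatever the process. The set $R_t$ is a function of the errors alone, and its law is invariant under permutations of the coordinates.

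We measure a set $A\subset\mathbb R^N$ by its radius and Gaussian width in the first $r$ coordinates:
\begin{equation}
Q(A)\equiv\max_{d\in A}\Big(\sum_{i\le r}d_i^2\Big)^{1/2},\qquad
G(A)\equiv\E_X\max_{d\in A}\sum_{i\le r}X_id_i,
\end{equation}
where the $X_i$ are independent standard normal variables. Neither quantity changes when we take a convex hull. Under Minkowski sums, $Q$ is subadditive and $G$ is additive.

Consider the radius first. Pinsker's inequality gives $\sum_k|w_k-1/N|\le\sqrt{2H}$. Since $|\xi_{ki}^t|\le\zeta$ and the plain mean of $N$ errors has variance at most $\zeta^2/N$, the second set in Eq.~\eqref{eq:reach} has expected radius at most $\zeta\sqrt r(\sqrt{2H}+N^{-1/2})$. Using $\sqrt r\le r\gamma_n$, we find $\E Q(R_{t+1})\le\lambda\E Q(R_t)+Cr\epsilon_n$, and therefore
\begin{equation}
\E Q(R_t)\le Cr\epsilon_n .
\label{eq:radius}
\end{equation}

For the width, we use the Sudakov-Fernique inequality~\cite{vershynin2018}: If two centered Gaussian processes have the same index set, and every increment of the first has variance no greater than that of the second, then the expected supremum of the first is no greater than that of the second. Choose $\kappa,\kappa'>1$ with $\kappa^{-2}+\kappa'^{-2}=1$. For $d,d'\in A$, Eq.~\eqref{eq:family} with the triangle and Cauchy-Schwarz inequalities gives
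\begin{equation}
\sum_{i\le r}\left[\psi_\mu(d_i)-\psi_{\mu'}(d_i')\right]^2\le(\kappa L)^2\sum_{i\le r}(d_i-d_i')^2+\left[\kappa'L'Q(A)\right]^2|\mu-\mu'|^2 .
\end{equation}
The right-hand side is the increment variance of $\kappa L\sum_{i\le r}X_id_i+\kappa'L'Q(A)\,X'\cdot\mu$, where $X'$ is an independent standard normal vector in $\mathbb R^3$. As $\E\max_\mu X'\cdot\mu=3/\sqrt{2\pi}<2$, we get
\begin{equation}
G\left(\{\psi_\mu(d):d\in A,\ \mu\in[0,1]^3\}\right)\le\kappa LG(A)+2\kappa'L'Q(A),
\label{eq:SF}
\end{equation}
and likewise for $\chi_\mu$.

Given the errors, $\sum_{i\le r}X_i\xi_{ki}^t$ is normal with variance at most $r\zeta^2$. By Eq.~\eqref{eq:RZ}, the second set in Eq.~\eqref{eq:reach} has width at most $\zeta\sqrt{2Hr}$. The third has width at most $r\epsilon_0$. Together with Eqs.~\eqref{eq:radius} and \eqref{eq:SF}, this yields
\begin{equation}
\E G(R_{t+1})\le\kappa\lambda\E G(R_t)+Cr\epsilon_n .
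\end{equation}
The choice $\kappa=2/(1+\lambda)$ makes $\kappa\lambda<1$, so $\E G(R_t)\le Cr\epsilon_n$ for all $t$. One more use of Eq.~\eqref{eq:SF} shows that $A_t\equiv\{\chi_\mu(d):d\in R_t,\ \mu\in[0,1]^3\}$ has
\begin{equation}
\E G(A_t)\le C\|g\|r\epsilon_n .
\label{eq:widthA}
\end{equation}

It remains to pass from $G$ to $D$. Since $D$ vanishes on constant vectors, the left-hand side of Eq.~\eqref{eq:key} is at most $\E\max_{y\in A_t}D(y)$. We have $A_t=-A_t$, so we may give the plus sign in $D$ to the smaller group, which has $r$ members. The mean over the larger group is the average of the means over its subsets of size $r$. Let $\varsigma_i=\pm1$ be independent fair signs. Then,
\begin{align}
\E\max_{y\in A_t}D(y)&\le\frac1r\E\max_{y\in A_t}\sum_{i\le r}(y_i-y_{r+i})
=\frac1r\E\max_{y\in A_t}\sum_{i\le r}\varsigma_i(y_i-y_{r+i})\nonumber\\
&\le\frac2r\E\max_{y\in A_t}\sum_{i\le r}\varsigma_iy_i\le\frac{\sqrt{2\pi}}{r}\E G(A_t).
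\end{align}
The first three steps use the permutation invariance of the law of $A_t$ and the subadditivity of the maximum. The last is Jensen's inequality with $X_i=\varsigma_i|X_i|$ and $\E|X_i|=\sqrt{2/\pi}$. Equation~\eqref{eq:widthA} now proves Eq.~\eqref{eq:key}.

Finally, Eq.~\eqref{eq:payoff} can be written as
\begin{equation}
P_i^t=\frac1N\sum_ju(m_i^t,m_j^t)+O(\rho+1/N),\qquad u(x,z)\equiv\frac12\left[b\beta(z,x)-c\beta(x,z)\right].
\label{eq:u}
\end{equation}
Taking $g=u$ in Eq.~\eqref{eq:key} and summing over $n$ by Eq.~\eqref{eq:sum}, we reach the following conclusion.

\begin{result}
\label{res:bound}
Suppose that past reputation fades [Eq.~\eqref{eq:fade}]. Every weighting process with parameters $H$ and $\rho$ satisfies $|\Delta_n|\le C\epsilon_n$ for all $n$, and
\begin{equation}
\B\le C\left(1+\zeta\sqrt{NH}+\rho N\right).
\end{equation}
In particular, every weighting process that reaches consensus in each round has
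\begin{equation}
\phi\ge\frac1N\exp\left[-C\omega\left(1+\zeta\sqrt{N\ln N}\right)\right].
\end{equation}
\end{result}

The mutant need not be close to the resident. At any fixed mutant fraction in $(0,1)$, the payoff gap under consensus is $O(\sqrt{\ln N/N})$, so the deterministic large-population limit is always neutral.

\subsection{Attainment of the limit}

\subsubsection{Linear response}
\label{sec:linear}

We now fix $b$, $c$, the law of $U$, and a resident norm with $\alpha_1(1,1,1)=\beta(1,1)=1$ and
\begin{equation}
\lambda_*\equiv A_x+A_yB_x<1,\qquad u_*\equiv\frac12(bB_y-cB_x)>0 .
\end{equation}
Note that $\lambda_*\ge0$, because both rules take their maxima at the upper corner. We set $\rho=0$ and $\zeta>0$. We assume that $I=[1-\ell,1]$ is trapping and that the first and second derivatives of $\delta\equiv\alpha_1-\alpha_0$ are bounded in magnitude by $\ell$, where $\ell\le\ell_0$. In this subsection, the small number $\ell_0>0$, the constants $C$, and the constants in $O(\cdot)$ depend only on the quantities fixed at the start.

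These assumptions cover L1, L3, and L4, the three norms in the invasion analysis of Ref.~\cite{mun2024}. They have $\lambda_*=0$ and $u_*=b/2$. For $\ell\le1/2$, Table~\ref{tab:f} gives $f_1\ge1-\ell+\ell^3$ on $I^2$. Hence, $I$ is trapping if it contains the initial opinion and $\zeta+\max|\delta|\le\ell^3$.

We let $N\to\infty$ with $\ell$, $\zeta$, and the norms fixed. The parameter $H$ may depend on $N$ in any way such that
\begin{equation}
H\le\ln N,\qquad NH\to\infty .
\label{eq:range}
\end{equation}
If $NH$ is bounded instead, so is the barrier, by Result~\ref{res:bound}. Let $S_n\equiv\sigma\gamma_n\sqrt H$. Since $NS_n\ge2\sigma\sqrt{NH}$, we have $\epsilon_n\le CS_n$ and $1/N\le\ell S_n$ for all $n$ once $N$ is large.

The trapping property implies $\zeta\le\ell$. Expansion about $(1,1)$ therefore gives
\begin{equation}
\|(1-\zeta)f_\tau-\lambda_*x\|\le C\ell,\qquad\|u-u_*x\|\le C\ell,\qquad\|f_1-f_0\|\le C\ell .
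\label{eq:remainders}
\end{equation}
In particular, Eq.~\eqref{eq:fade} holds with $\lambda=(1+\lambda_*)/2$ if $\ell_0$ is small. Let
\begin{equation}
Z_k^t\equiv-\frac{D(\xi_k^t)}{\sigma\gamma_n},
\end{equation}
which measures how much $k$ underrates the mutants by accident. Applying Eq.~\eqref{eq:key} to the first two functions in Eq.~\eqref{eq:remainders}, we turn Eqs.~\eqref{eq:single} and \eqref{eq:u} into
\begin{subequations}
\begin{align}
\E D(m^{t+1})&=\lambda_*\E D(m^t)-\sigma\gamma_n\E\sum_kw_k^tZ_k^t+O(\ell S_n),\\
\E D(P^t)&=u_*\E D(m^t)+O(\ell S_n).
\end{align}
\end{subequations}
We average these over time. As $|D(m^t)|\le1$, the boundary terms disappear, leaving
\begin{equation}
\Delta_n=-V\sigma\gamma_n\Big\langle\E\sum_kw_k^tZ_k^t\Big\rangle+O(\ell S_n),\qquad
V\equiv\frac{bB_y-cB_x}{2(1-A_x-A_yB_x)},
\label{eq:response}
\end{equation}
where $\langle\cdot\rangle$ is a limit point of the time averages. The coefficient $V$ is the total payoff produced by a unit of reputation before it fades.

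\subsubsection{Optimal bias}

Equation~\eqref{eq:response} reduces the problem to
\begin{equation}
\Phi_n\equiv\E M,\qquad M\equiv\max_{K(w)\le H}\sum_kw_kZ_k,
\end{equation}
where we have dropped the time index. The $Z_k$ are independent and identically distributed with mean $0$ and variance $1$. Each is a sum of independent centered terms bounded by $(vr)^{-1/2}$. For Gaussian $Z_k$, this is the random energy model at a prescribed entropy~\cite{derrida1981}, and Ref.~\cite{russo2020} discusses the sharpness of Eq.~\eqref{eq:RZ} in that case. We need the following estimates for our variables:
\begin{subequations}
\label{eq:Phi}
\begin{align}
&C^{-1}\min(1,\sqrt H)\le\Phi_n\le C\sqrt H &&\text{for all } n,\label{eq:Phi1}\\
&\Phi_n=[1+o(1)]\sqrt{2H} &&\text{uniformly for } r\ge\sqrt N \text{ and } 0<H\le\ln N .\label{eq:Phi2}
\end{align}
\end{subequations}
The proofs apply equally to $-Z_k$.

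Hoeffding's lemma gives $\E e^{sZ_k}\le e^{s^2/(8v)}$ for all real $s$, so the upper bound in Eq.~\eqref{eq:Phi1} follows from Eq.~\eqref{eq:RZ}. For the lower bound, let $a=\min(1,\sqrt H)$ and form $\lfloor N/2\rfloor$ fixed disjoint pairs. In each pair, give weight $(1+a)/N$ to the member with the larger $Z_k$ and $(1-a)/N$ to the other. An unpaired individual gets $1/N$. Then $K(w)\le N^{-1}\sum_k(Nw_k-1)^2\le a^2\le H$, and
\begin{equation}
\Phi_n\ge\frac a3\E|Z_1-Z_2|\ge\frac a3\E|Z_1|\ge\frac a3\left(\E Z_1^4\right)^{-1/2}\ge\frac{a}{3\sqrt{3+1/v}}
\end{equation}
by the inequalities of Jensen and H\"older.

For Eq.~\eqref{eq:Phi2}, the inequality $e^y\le1+y+y^2e^{|y|}/2$ gives $\ln\E e^{sZ_k}\le(s^2/2)e^{s/\sqrt{vr}}$ for $s>0$. With $s=\sqrt{2H}$, we have $s/\sqrt r\to0$, and Eq.~\eqref{eq:gibbs} yields the upper bound. For the lower bound, let $\bar Z$ be the plain mean of the $Z_k$. Since $M\ge\bar Z$ and $\E\bar Z=0$, it is enough to show that $M-\bar Z$ exceeds any fixed fraction of $\sqrt{2H}$ with probability tending to one. By passing to subsequences, we may assume that $H$ is either bounded or divergent. Fix $\eta\in(0,1)$.

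Suppose that $H$ is bounded, and let $\Lambda(s)\equiv\ln(N^{-1}\sum_ke^{sZ_k})$. By Lindeberg's theorem, $Z_1$ converges in law to a standard normal variable, and its exponential moments are uniformly bounded. By Chebyshev's inequality, $N^{-1}\sum_kZ_k^je^{sZ_k}$ converges in probability to the corresponding normal expectation for $j=0,1,2$. The convergence is uniform on any interval $[0,s_0]$, because the derivative in $s$ is dominated by $N^{-1}\sum_k|Z_k|^{j+1}e^{s_0|Z_k|}$, which has bounded mean. Thus, $|\Lambda''-1|\le\eta$ on $[0,\sqrt{2H}]$ with probability tending to one. On this event, the weights $w_k\propto e^{sZ_k}$ with $s=\sqrt{2H/(1+\eta)}$ satisfy
\begin{equation}
K(w)=\int_0^sy\Lambda''(y)\,dy\le H,\qquad\sum_kw_kZ_k-\bar Z=\int_0^s\Lambda''(y)\,dy\ge(1-\eta)s .
\end{equation}

Suppose next that $H\to\infty$. We use Kolmogorov's lower exponential bound~\cite{stout1974}: For each $\eta>0$, there are $x_0,a_0>0$ such that a unit-variance sum $Z$ of independent centered terms bounded by $a$ has $\Pr(Z>x)\ge e^{-(1+\eta)x^2/2}$ whenever $x\ge x_0$ and $ax\le a_0$. For $x=(1-\eta)\sqrt{2H}$ and large $N$, it gives $\Pr(Z_k>x)\ge e^{-(1-\eta)H}$. The number of $k$ with $Z_k>x$ is thus binomial with mean at least $e^{\eta H}Ne^{-H}$, where $Ne^{-H}\ge1$. By Chebyshev's inequality, this number is at least $Ne^{-H}$ with probability tending to one. Uniform weights on those individuals then have $K(w)\le H$, so $M\ge x$. Also, $\bar Z\to0$ in probability. Letting $\eta\to0$ in both cases proves Eq.~\eqref{eq:Phi2}.

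The values of $n$ with $r<\sqrt N$ contribute only $O(N^{1/4})$ to $\sum_n\gamma_n$. Equations~\eqref{eq:sum} and \eqref{eq:Phi} hence give
\begin{equation}
V\sigma\sum_{n=1}^{N-1}\gamma_n\Phi_n=[1+o(1)]\B_*,\qquad\B_*\equiv\pi V\sigma\sqrt{2NH}.
\label{eq:Bstar}
\end{equation}
Using Eq.~\eqref{eq:Phi} for both $Z_k$ and $-Z_k$ in Eq.~\eqref{eq:response}, we see in the same way that, for large $N$, every process has
\begin{equation}
\sum_{n=1}^{N-1}|\Delta_n|\le(1+C\ell)\B_* .
\label{eq:upper}
\end{equation}

\subsubsection{Optimal weights}

The weights that attain $M$ require knowledge of the errors and of the mutants. We now replace them by weights computed from the current bare assessments alone. The \emph{severity rule} has three steps:
\begin{enumerate}
\item Compute each judge's mean assessment $\bar a_k=N^{-1}\sum_ia_{ki}$. Mark $k$ if $\bar a_k<(\max_l\bar a_l+\min_l\bar a_l)/2$. If nobody is marked, use uniform weights.
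\item Let $Y_k$ be $k$'s mean assessment of the unmarked minus that of the marked.
\item Set $w_{ik}=w_k\propto e^{sY_k}$, with the largest $s\in[0,\infty]$ for which $K(w)\le H$.
\end{enumerate}
Here, $s=\infty$ means uniform weights on the maximizers of $Y_k$. The \emph{minority rule} is the same, except that the marked and unmarked sets are exchanged after the first step if more than half are marked. Both rules reach consensus, treat individuals symmetrically, and make no reference to a norm. By Eq.~\eqref{eq:gibbs}, their weights maximize $\sum_kw_kY_k$ subject to $K(w)\le H$.

Call the mutant \emph{harsher} if $f_0<f_1$ on $I^2$, and let $\delta_0\equiv(1-\zeta)\min_{I^2}(f_1-f_0)>0$. Apart from the error $N^{-1}\sum_i\xi_{ki}$, the number $\bar a_k$ takes one value for each type, and the mutants' value is lower by at least $\delta_0$. If all these errors are smaller than $\delta_0/4$ in magnitude, the first step marks exactly the mutants. By Hoeffding's inequality, this fails with probability at most $2N\exp[-N\delta_0^2/(8\zeta^2)]$.

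When the marking is correct, the severity rule has $Y_k=\sigma\gamma_nZ_k+y_{\tau(k)}$, where the error-free parts $y_0$ and $y_1$ satisfy
\begin{equation}
|y_0-y_1|\le\max_{z\in I}\left|D\left((f_1-f_0)(m^t,z)\right)\right|+C/N .
\end{equation}
The right-hand side has expectation $O(\ell S_n)$ by Eqs.~\eqref{eq:key} and \eqref{eq:remainders}. The maximizing property of $w$ implies
\begin{equation}
\sigma\gamma_n\sum_kw_kZ_k\ge\sigma\gamma_nM-|y_0-y_1| .
\end{equation}
Incorrect marking changes the expectation by an exponentially small amount, because $|\sigma\gamma_nZ_k|\le\zeta$. Equation~\eqref{eq:response} therefore becomes
\begin{equation}
\Delta_n=-V\sigma\gamma_n\Phi_n+O(\ell S_n).
\label{eq:attain}
\end{equation}
For the minority rule, Eq.~\eqref{eq:attain} holds when $n\le N/2$. When $n>N/2$, it holds with the opposite sign and with $\Phi_n$ defined from $-Z_k$. Combining these facts with Eqs.~\eqref{eq:two}, \eqref{eq:Phi}, \eqref{eq:Bstar}, and \eqref{eq:upper}, and using $\gamma_n=\gamma_{N-n}$, we obtain the following.

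\begin{result}
\label{res:sharp}
Make the assumptions of Sec.~\ref{sec:linear}, including Eq.~\eqref{eq:range}, and let $\B_*=\pi V\sigma\sqrt{2NH}$. For all sufficiently large $N$:
\begin{enumerate}
\item[(a)] Every weighting process with $\rho=0$ and parameter $H$ has $\B+\B'\le(1+C\ell)\B_*$.
\item[(b)] If the mutant is harsher, the severity rule has $\B\ge(1-C\ell)\B_*$. If also $H\le1$, it gives $\Delta_n\le-C^{-1}\sigma\gamma_n\sqrt H<0$ for every $n$.
\item[(c)] If the mutant is harsher, the minority rule has $\min(\B,\B')\ge(1-C\ell)\B_*/2$.
\end{enumerate}
For L1, L3, and L4, we have $V=b/2$ and $\B_*=\pi b\sigma\sqrt{NH/2}$.
\end{result}

Up to a factor $1+O(\ell)$, the severity rule is thus optimal for protecting the resident, and the minority rule is optimal for protecting each norm against the other.

The neutrality in Ref.~\cite{mun2024} was obtained for a fixed number of mutants as $N\to\infty$. In that limit, part (b) with fixed $H\le 1$ gives a loss of order $\sigma\sqrt{H/n}$, which does not vanish. Much weaker tilting already ends neutral drift. With $H=N^{-1/2}$, Pinsker's inequality shows that each reputation lies within $\sqrt{H/2}\to0$ of the plain average of the bare assessments. Nevertheless, $\B$ is of order $N^{1/4}$, so $\phi$ decreases faster than any power of $N$.

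The correction $O(\ell)$ is absent when $\beta(x,y)=y$ and neither assessment rule depends on $x$. The three left-hand sides in Eq.~\eqref{eq:remainders} then vanish, so every $O(\ell S_n)$ above can be replaced by $O(1/N)$, with a constant that may depend on the rules. We may take $I=[0,1]$, and neither $\zeta$ nor $\delta$ has to be small. This covers the example simulated in Ref.~\cite{mun2024}, Simple Standing with $\delta=\delta_1(2yz-2z+1)$ and $\delta_1=0.05$, where $f_1-f_0\ge\delta_1/2$. For that example and any $0<\zeta<1$, setting $H=\ln N$ gives the optimum over all weighting processes that reach consensus:
\begin{equation}
\inf\,\ln\phi=-[1+o(1)]\,\omega\pi b\sigma\sqrt{\frac{N\ln N}{2}} .
\end{equation}

\subsection{Variations of the model}

\subsubsection{Agent-based dynamics}

Equation~\eqref{eq:update} averages over recipients and has additive error. Random partners and random observation might seem to give a process more material to work with. We check that they do not change the order of the bound when $\rho=0$, $\beta(x,y)=y$, and assessments ignore the donor's reputation, as in L3 and L6.

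In each round, let every donor $i$ draw a recipient $j\ne i$ uniformly. Individual $k$ observes with probability $q>0$ and otherwise reports $a_{ki}=m_i$. An observer reports a random number in $[0,1]$ whose law depends only on $\tau(k)$ and $m_j$, with mean $F_{\tau(k)}(m_j)$. This allows, for example, occasional reversal of the assessment. The random events for different donors are independent.

Given the past, the entries of the row $a_k$ are independent, and
\begin{equation}
\E\left[D(a_k)\mid\text{past}\right]=(1-q)D(m)-\frac{q}{N-1}D\left(F_{\tau(k)}(m)\right).
\end{equation}
By Hoeffding's lemma, Eq.~\eqref{eq:RZ} applies with $\nu=\gamma_n/2$ to the fluctuation of $\pm D(a_k)$. Hence,
\begin{equation}
\left|\E D(m^{t+1})-(1-q)\E D(m^t)\right|\le\gamma_n\sqrt{H/2}+\frac{q}{N-1},
\end{equation}
and $|\E D(m^t)|\le q^{-1}\gamma_n\sqrt{H/2}+1/(N-1)$ for all $t$. Expected payoffs are still given by Eq.~\eqref{eq:payoff}, so that
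\begin{equation}
D(P^t)=\frac12\left(b+\frac{c}{N-1}\right)D(m^t).
\label{eq:linearpay}
\end{equation}
The prefactor is at most $b$. Summing over $n$, we obtain
\begin{equation}
\B\le b\left(1+\frac{\pi}{q}\sqrt{\frac{NH}{2}}\right).
\end{equation}

\subsubsection{Subject-dependent weights}

The bound does need a speaker's weight to be the same for every subject. To see this, return to Eq.~\eqref{eq:update} with $\zeta>0$, $\beta(x,y)=y$, assessment rules independent of $x$, and a harsher mutant. Mark individuals as in the severity rule. Give each marked individual the lowest assessment that he or she has received, and everyone else the plain average.

The plain averages contribute $O(1/N)$ to $\E D(m^{t+1})$. The average of a column exceeds its minimum by at least half the mean of $|a_{ki}-a_{li}|$ over pairs $k\ne l$. Each such term has expectation at least $\zeta\E|U-U'|$, where $U'$ is an independent copy of $U$, because shifting a symmetric variable cannot lower its mean absolute value. Since the marking fails with exponentially small probability, Eq.~\eqref{eq:linearpay} gives
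\begin{equation}
\Delta_n\le-\frac{b\zeta}{4}\E|U-U'|+O(1/N)
\end{equation}
for every $n$. The barrier is then of order $N$.

\section{Discussion and Summary}
\label{sec:discuss}

We have determined how far opinion-dependent weights can repair the neutrality found by Mun, Le, and Baek. Under consensus, and with fading reputation, the barrier against a mutant assessment rule is $O(1+\sqrt{NH})$. Near full cooperation, the severity rule attains the optimal value $\pi V\sigma\sqrt{2NH}$ against a close, harsher mutant, up to a relative correction $O(\ell)$. The formula covers the range from nearly uniform averaging to reliance on a single chosen observer.

The square root has a simple origin. One can easily find a judge who underrates a given person by mistake. However, the same judges must assess all $n$ mutants, and a judge's mean error over $n$ people is only of order $\sigma/\sqrt n$. The penalty thus weakens as the mutants spread, and its sum over $n$ grows as $\sqrt N$. This also explains why $\delta$ is absent from the leading term: The deviation serves to identify the mutants, whereas the penalty is made of other people's errors. Without error, Result~\ref{res:bound} leaves only a bounded barrier under consensus.

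Reference~\cite{mun2024} anticipated that nonlinear weights might split a society into camps with opposite views. Result~\ref{res:bound} shows that, within our model, a barrier proportional to $N$ requires the disagreement $\rho$ to stay away from zero. Our last example shows another way out, which is to trust different speakers on different subjects.

The two rules were designed to attain a bound, and we do not claim that people follow them. Their guarantees are asymptotic in $N$ and concern pairs of assessment rules that differ in severity. We have not treated mutants that change behavior and assessment together, and such mutants might gain influence by tailoring their reports. Whether one process can attain the square-root limit while resisting these joint mutations remains open.

\begin{thebibliography}{99}
\bibitem{ohtsuki2004} H. Ohtsuki and Y. Iwasa, J. Theor. Biol. \textbf{231}, 107 (2004).
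\bibitem{kawakatsu2024} M. Kawakatsu, T. A. Kessinger, and J. B. Plotkin, Proc. Natl. Acad. Sci. USA \textbf{121}, e2400689121 (2024).
\bibitem{murase2024} Y. Murase and C. Hilbe, ``Indirect reciprocity under opinion synchronization,'' arXiv:2409.05551 (2024).
\bibitem{pacheco2006} J. M. Pacheco, F. C. Santos, and F. A. C. C. Chalub, PLoS Comput. Biol. \textbf{2}, e178 (2006).
\bibitem{kessinger2023} T. A. Kessinger, C. E. Tarnita, and J. B. Plotkin, Proc. Natl. Acad. Sci. USA \textbf{120}, e2219480120 (2023).
\bibitem{sasaki2016} T. Sasaki, I. Okada, and Y. Nakai, ``Indirect reciprocity can overcome free-rider problems on costly moral assessment,'' arXiv:1604.06938 (2016).
\bibitem{mun2024} Y. Mun, Q. A. Le, and S. K. Baek, ``Making public reputation out of private assessments,'' arXiv:2410.09098 (2024).
\bibitem{lee2021} S. Lee, Y. Murase, and S. K. Baek, Sci. Rep. \textbf{11}, 14225 (2021).
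\bibitem{lee2022} S. Lee, Y. Murase, and S. K. Baek, J. Theor. Biol. \textbf{548}, 111202 (2022).
\bibitem{alnajjar2000} N. I. Al-Najjar and R. Smorodinsky, J. Econ. Theory \textbf{92}, 318 (2000).
\bibitem{sugaya2026} T. Sugaya and A. Wolitzky, ``Repeated games with many players,'' manuscript (April 2026).
\bibitem{miller2005} N. Miller, P. Resnick, and R. Zeckhauser, Manage. Sci. \textbf{51}, 1359 (2005).
\bibitem{russo2020} D. Russo and J. Zou, IEEE Trans. Inf. Theory \textbf{66}, 302 (2020); arXiv:1511.05219.
\bibitem{bartlett2002} P. L. Bartlett and S. Mendelson, J. Mach. Learn. Res. \textbf{3}, 463 (2002).
\bibitem{maurer2016} A. Maurer, Theor. Comput. Sci. \textbf{650}, 109 (2016).
\bibitem{traulsen2006} A. Traulsen, M. A. Nowak, and J. M. Pacheco, Phys. Rev. E \textbf{74}, 011909 (2006).
\bibitem{vershynin2018} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, Cambridge, 2018), Theorem 7.2.11.
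\bibitem{derrida1981} B. Derrida, Phys. Rev. B \textbf{24}, 2613 (1981).
\bibitem{stout1974} W. F. Stout, \emph{Almost Sure Convergence} (Academic Press, New York, 1974), Theorem 5.2.2.
\end{thebibliography}

\end{document}
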